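# A GENERIC CONVERSE TO THE HARAUX–MIGNOT THEOREM: EXTENDED POLYHEDRICITY IN SEPARABLE REFLEXIVE SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extended polyhedricity is a weakening of polyhedricity under which second-order expansions carry no curvature term. We ask how much weaker it is when it holds throughout a region. In a separable reflexive Banach space, a closed convex set that is extended polyhedric on an open set of point–normal pairs is polyhedric on a dense $G_\delta$ subset of it. We also obtain a converse to the Haraux–Mignot theorem in separable Hilbert spaces: if the directional derivative of the metric projection exists and is a projection onto a convex cone throughout an open set, then polyhedricity holds at a generic point of that set. In finite dimensions, the Haraux–Mignot formula on an open set implies polyhedricity on a dense open subset and extended polyhedricity almost everywhere. Examples show that the exterior points of polyhedricity may form a Haar null set in $\ell^2$, and that in $\mathbb R^3$ the formula may hold everywhere while extended polyhedricity fails somewhere.

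**Key words.** sensitivity analysis, polyhedric sets, second-order tangent sets, metric projection, Baire category

**AMS subject classifications.** 46N10, 49J52, 49K40, 52A07, 90C31

## 1. Introduction

This paper concerns the second-order sensitivity analysis of problems of the form

$$(P_u)\qquad \min_x\{f(x,u):G(x,u)\in K\},$$

where $K$ is a nonempty closed convex subset of a Banach space $Y$. In general the second-order expansion of the optimal value contains a term due to the curvature of $K$. We study the sets for which that term is absent.

The classical sufficient condition is *polyhedricity*: the critical directions that point along segments of $K$ are dense in the critical cone. Under this condition Mignot [12] and Haraux [10] proved that the metric projection onto a convex subset of a Hilbert space is directionally differentiable, and that its derivative is the projection onto the critical cone. See [2, 16] for later developments.

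Bonnans and Cominetti [1] observed that the segments are not needed. It is enough that a dense set of critical directions leave $K$ by $o(u^2)$. They called this *extended polyhedricity* and derived from it both the expansion of the value function [1, Thm. 8.1] and the Haraux–Mignot formula [1, Cor. 7.2].

At a single point the two conditions plainly differ, as the epigraph of $s^4$ shows at the origin. That set, however, is curved at all its other boundary points, whereas the usual polyhedric sets are polyhedric everywhere. This raises the following question. *If $K$ is extended polyhedric everywhere, or if the Haraux–Mignot formula holds everywhere, how close to polyhedric must $K$ be?*

The known necessary and sufficient conditions do not answer it. Do [9], Noll [13], and Christof and Wachsmuth [7] describe derivatives of projections through second-order epi-derivatives, and the related curvature functional of [6] vanishes on the critical cones of polyhedric sets. These are infinitesimal statements, and they produce no segment in $K$. We know of no earlier result that recovers polyhedricity from the absence of curvature.

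We show that in separable reflexive spaces polyhedricity is recovered at a generic point in the sense of Baire. It even suffices that the curvature take only the values $0$ and $+\infty$, in the sense made precise in §2. The proof has two steps. In §3 we follow directions of zero curvature while keeping the normal almost fixed, and obtain a segment in the limit. In §4 we show that the absence of curvature gives, at a generic point, the continuity needed to do so. Metric projections are treated in §5 and finite-dimensional sets in §6.

In the sense of measure the answer is the opposite one. In §7 we construct a set in $\ell^2$ that is extended polyhedric everywhere and polyhedric at almost no exterior point. In finite dimensions, it is extended polyhedricity that the Haraux–Mignot formula forces almost everywhere.

We denote by $T_K(y)$ and $N_K(y)$ the tangent and normal cones, and by

$$T_K^2(y,h):=\{k\in Y:\ d(y+uh+\tfrac12u^2k,K)=o(u^2)\text{ as }u\downarrow0\}$$

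the second-order tangent set. The set of point–normal pairs

$$\mathcal N_K:=\{(y,\lambda):y\in K,\ \lambda\in N_K(y)\}$$

carries the norm topology of $Y\times Y^*$. For $z=(y,\lambda)\in\mathcal N_K$ we set

$$\begin{aligned}
C(z)&:=T_K(y)\cap\lambda^\perp,\\
E(z)&:=\operatorname{cl}\{h\in C(z):0\in T_K^2(y,h)\},\\
R(z)&:=\operatorname{cl}[\mathbb R_+(K-y)\cap\lambda^\perp].
\end{aligned}$$

Then $K$ is *polyhedric* at $z$ if $R(z)=C(z)$, and *extended polyhedric* at $z$ if $E(z)=C(z)$. The latter is the condition of [1] for the constraint $G(x,u)=x$.

The polar of a cone $M$ is $M^\circ$. Throughout the paper $Y$ is reflexive.

## 2. Flat directions and the polarity condition

We shall apply one argument to both the indicator function and the support function of $K$. Let us then consider a closed proper convex function $\varphi$ on $Y$, with conjugate $\varphi^*$. The graph $\mathcal G$ of $\partial\varphi$ is a complete metric space. For $z=(y,\lambda)\in\mathcal G$ define the nonnegative functions

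$$\beta_z(w):=\varphi(w)-\varphi(y)-\langle\lambda,w-y\rangle,\qquad
\beta_z^*(\nu):=\varphi^*(\nu)-\varphi^*(\lambda)-\langle\nu-\lambda,y\rangle .$$

Since $\varphi(y)+\varphi^*(\lambda)=\langle\lambda,y\rangle$, we have

$$\beta_z(w)+\beta_z^*(\nu)-\langle\nu-\lambda,w-y\rangle=\varphi(w)+\varphi^*(\nu)-\langle\nu,w\rangle\ge0, \tag{1}$$

and this quantity vanishes exactly when $(w,\nu)\in\mathcal G$. We use the Brøndsted–Rockafellar theorem [4] in the following form.

(BR) *If the quantity in* (1) *is at most $\eta^2$, with $\eta\ge0$, there is $(w',\nu')\in\mathcal G$ with $\|w'-w\|\le\eta$ and $\|\nu'-\nu\|\le\eta$.*

Define the cones of *radial* and *flat* directions by

$$\begin{aligned}
R(z)&:=\operatorname{cl}\mathbb R_+(\partial\varphi^*(\lambda)-y),\\
F(z)&:=\{h\in Y:\text{ there is a path }w_u=y+uh+o(u)\text{ with }\beta_z(w_u)=o(u^2)\}.
\end{aligned}$$

Note that $\partial\varphi^*(\lambda)$ is the zero set of $\beta_z$. Hence for the indicator function of $K$ the cone $R(z)$ is the one in §1. We write $R_*(z)$ and $F_*(z)$ for the corresponding cones in $Y^*$ associated with $\varphi^*$ at $(\lambda,y)$. We also need

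$$e_u(z,h):=\inf_{d\in Y}\ \big\{\|d-h\|+u^{-2}\beta_z(y+ud)\big\}.$$

This function is convex and 1-Lipschitz in $h$, and $0\le e_u(z,h)\le\|h\|$.

PROPOSITION 2.1. (a) *$F(z)$ is a closed convex cone containing $R(z)$.*

(b) *If $u_k\downarrow0$, $d_k\rightharpoonup d$, and $\beta_z(y+u_kd_k)=O(u_k^2)$, then $d\in F_*(z)^\circ$. In particular $F(z)\subset F_*(z)^\circ$.*

*Proof.* (a) We have $h\in F(z)$ if and only if $e_u(z,h)\to0$ as $u\downarrow0$, so $F(z)$ is closed and convex. Rescaling $u$ shows that it is a cone. If $\beta_z(w)=0$, then $\beta_z$ vanishes on $[y,w]$, and so $w-y\in F(z)$.

(b) Suppose $\beta_z(y+u_kd_k)\le cu_k^2$. Let $\mu\in F_*(z)$, with associated path $\nu_u$. Write (1) for $(y+u_kd_k,\nu_{u_k})$, divide by $u_k^2$, and pass to the limit. This gives $\langle\mu,d\rangle\le c$. As $F_*(z)$ is a cone, $\langle\mu,d\rangle\le0$. □

Our hypothesis will be the *polarity condition*

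$$F(z)=F_*(z)^\circ. \tag{PC}$$

By the bipolar theorem it is symmetric in $\varphi$ and $\varphi^*$. By Proposition 2.1(b) it implies that every direction of finite curvature is flat.

PROPOSITION 2.2. *If $\varphi$ is the indicator function of $K$, then*

$$R(z)\subset E(z)\subset F(z)\subset F_*(z)^\circ\subset R_*(z)^\circ=C(z). \tag{2}$$

*Thus extended polyhedricity at $z$ implies $F(z)=C(z)$, which implies (PC).*

*Proof.* The first inclusion is clear. If $h\in C(z)$ and $0\in T_K^2(y,h)$, there is a path $w_u=y+uh+o(u^2)$ in $K$, and $\beta_z(w_u)=\langle\lambda,y-w_u\rangle=o(u^2)$. This gives the second inclusion. The next two follow from Proposition 2.1.

Finally, $h\in R_*(z)^\circ$ means that $\langle\nu-\lambda,h\rangle\le0$ for all $\nu\in N_K(y)$. Taking $\nu=0$ and $\nu=2\lambda$, we see that this is equivalent to $\langle\lambda,h\rangle=0$ and $h\in N_K(y)^\circ=T_K(y)$. □

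## 3. From flat directions to segments

The next result needs neither (PC) nor separability. Its proof uses the ordering argument known from flow invariance [3]. The statement may be compared with Treiman's theorem [15], which places the lower limit of contingent cones inside Clarke's tangent cone. Here the lower limit of the flat cones is placed inside the closed cone generated by a face.

THEOREM 3.1. *For every $z_0\in\mathcal G$ and $h\in Y$,*

$$d(h,R(z_0))\le\limsup_{z\to z_0,\ z\in\mathcal G}d(h,F(z)),$$

*where $z=z_0$ is allowed in the upper limit.*

*Proof.* Let $\delta$ exceed the upper limit, and write $z_0=(y_0,\lambda_0)$. Choose $\rho>0$ such that

$$d(h,F(z))<\delta\quad\text{for all }z=(y,\lambda)\in\mathcal G\text{ with }\|y-y_0\|\le\rho,\ \|\lambda-\lambda_0\|\le\rho. \tag{3}$$

Put $r:=\rho/(1+\delta+\|h\|)$ and fix $\varepsilon\in(0,1)$. It is essential that $r$ does not depend on $\varepsilon$.

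Order the complete space $[0,r]\times\mathcal G$ by setting $(t,y,\lambda)\preceq(t',y',\lambda')$ when

$$\|y'-y-(t'-t)h\|\le\delta(t'-t),\qquad\|\lambda'-\lambda\|\le\varepsilon(t'-t). \tag{4}$$

This is a closed partial order. Starting from $p_0:=(0,z_0)$, choose $p_{k+1}\succeq p_k$ whose first coordinate is within $2^{-k}$ of the supremum of the first coordinates of all successors of $p_k$. The first coordinates of the $p_k$ converge, so $(p_k)$ is a Cauchy sequence by (4). Its limit $p=(t,y,\lambda)$ dominates every $p_k$. Any successor of $p$ has first coordinate $t$, and therefore equals $p$.

We claim that $t=r$. Since $p\succeq p_0$, (3) applies to $z=(y,\lambda)$. Take $d\in F(z)$ with $\|d-h\|<\delta$, and a path $w_u=y+ud+o(u)$ with $\beta_z(w_u)=o(u^2)$. Applying (BR) to $(w_u,\lambda)$ we find $(y_u,\lambda_u)\in\mathcal G$ with

$$y_u=y+ud+o(u),\qquad\lambda_u=\lambda+o(u).$$

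If $t<r$, then $(t+u,y_u,\lambda_u)$ is a successor of $p$ for small $u>0$, which is impossible.

We have thus obtained, for each $\varepsilon\in(0,1)$, a pair $(y^\varepsilon,\lambda^\varepsilon)\in\mathcal G$ with

$$\|y^\varepsilon-y_0-rh\|\le\delta r,\qquad\|\lambda^\varepsilon-\lambda_0\|\le\varepsilon r .$$

The equality case of (1) gives

$$\beta_{z_0}(y^\varepsilon)\le\langle\lambda^\varepsilon-\lambda_0,y^\varepsilon-y_0\rangle\le\varepsilon r\rho .$$

Let $\bar y$ be a weak accumulation point of $y^\varepsilon$ as $\varepsilon\downarrow0$. By weak lower semicontinuity, $\beta_{z_0}(\bar y)=0$ and $\|\bar y-y_0-rh\|\le\delta r$. Hence $(\bar y-y_0)/r$ belongs to $R(z_0)$ and lies within $\delta$ of $h$. □

## 4. Generic polyhedricity

To use Theorem 3.1 we need points at which $F(z)$ varies continuously with respect to *all* nearby pairs. The polarity condition provides them.

LEMMA 4.1. (a) *For $u>0$ and $h\in Y$, the function $e_u(\cdot,h)$ is continuous on $\mathcal G$.*

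(b) *If (PC) holds at $z$, then $e_u(z,h)\to d(h,F(z))$ as $u\downarrow0$.*

*Proof.* (a) For $(y,\lambda),(y',\lambda')\in\mathcal G$ we have

$$\langle\lambda,y'-y\rangle\le\varphi(y')-\varphi(y)\le\langle\lambda',y'-y\rangle,$$

so $z\mapsto\varphi(y)$ is continuous on $\mathcal G$. Consequently the expression

$$\|(w-y)/u-h\|+u^{-2}\beta_z(w)$$

is continuous in $z$, uniformly for $w$ in bounded subsets of $\operatorname{dom}\varphi$. Its infimum over $w$ is $e_u(z,h)$. Since $e_u(z,h)\le\|h\|$, only points with $\|w-y\|\le2u\|h\|$ matter, and (a) follows.

(b) The functions $e_u(z,\cdot)$ are 1-Lipschitz and tend to $0$ on $F(z)$. Hence their upper limit at $h$ is at most $d(h,F(z))$.

Take $u_k\downarrow0$ realizing the lower limit, and $d_k$ realizing $e_{u_k}(z,h)$ up to $1/k$. Then $(d_k)$ is bounded and $\beta_z(y+u_kd_k)=O(u_k^2)$. We may assume $d_k\rightharpoonup d$. Proposition 2.1(b) and (PC) give $d\in F(z)$, while $\|d-h\|\le\lim_k e_{u_k}(z,h)$. □

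We recall Baire's theorem [11, Thm. 24.14]: a pointwise limit of a sequence of continuous maps from a completely metrizable space into a separable metric space is continuous at the points of a dense $G_\delta$ set.

THEOREM 4.2. *Let $Y$ be separable and reflexive, and suppose (PC) holds at every point of an open subset $O$ of $\mathcal G$. Then for all $z$ in a dense $G_\delta$ subset of $O$ we have*

$$R(z)=F(z),\qquad R_*(z)=F_*(z),$$

*and these cones are linear subspaces.*

*Proof.* By Lemma 4.1 and Baire's theorem, each function $d(h,F(\cdot))$ is continuous at the points of a dense $G_\delta$ subset of $O$. Intersect these subsets over a countable dense set of vectors $h$, and let $z=(y,\lambda)$ be in the intersection. Since $d(h,F(\cdot))$ is 1-Lipschitz in $h$, it is continuous at $z$ for every $h\in Y$.

If $h\in F(z)$, the upper limit in Theorem 3.1 is zero, so $h\in R(z)$. Thus $R(z)=F(z)$.

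Next let $w\in\partial\varphi^*(\lambda)$. For $t\in(0,1]$ the pair $z_t:=(y+t(w-y),\lambda)$ lies in $\mathcal G$, and $y-w\in R(z_t)\subset F(z_t)$. Letting $t\downarrow0$ we get $y-w\in F(z)$. Hence $-R(z)\subset R(z)$, and $R(z)$ is a subspace.

The space $Y^*$ is separable and reflexive, and (PC) is symmetric. The same argument therefore applies to $\varphi^*$, and we intersect the two $G_\delta$ sets. □

COROLLARY 4.3. *Let $Y$ be separable and reflexive. Suppose that $K$ is extended polyhedric, or merely satisfies (PC), at every point of an open subset $O$ of $\mathcal N_K$. Then on a dense $G_\delta$ subset of $O$ the set $K$ is polyhedric and the critical cone is a subspace.*

*Proof.* At the points given by Theorem 4.2, (PC) and (2) yield

$$R(z)=F(z)=F_*(z)^\circ=R_*(z)^\circ=C(z).\qquad\square$$

## 5. Directional derivatives of metric projections

In this section $Y$ is a Hilbert space and $\varphi$ is the indicator function of $K$. We write $P_M$ for the projection onto a closed convex set $M$, and $P:=P_K$. The map

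$$a\mapsto z(a):=(P(a),a-P(a))$$

is a homeomorphism of $Y$ onto $\mathcal N_K$, with inverse $(y,\lambda)\mapsto y+\lambda$. A property is said to hold at $a$ if it holds at $z(a)$, and we write $F(a)$, $C(a)$, and so on. The Haraux–Mignot formula at $a$ reads

$$P(a+uh)=P(a)+uP_{C(a)}(h)+o(u)\qquad\text{for all }h\in Y. \tag{HM}$$

Part (a) below is a special case of the correspondence studied in [9, 13, 7]. We include a direct proof. The expansion (5) is the one that [1, Thm. 8.1(a)] gives for the projection problem.

PROPOSITION 5.1. *Let $z(a)=(y,\lambda)$.*

(a) *Condition (PC) holds at $a$ if and only if the directional derivative $P'(a;\cdot)$ exists and is the projection onto a closed convex cone. That cone is then $F(a)$.*

(b) *The formula (HM) is equivalent to $F(a)=C(a)$, and also to the validity for all $h$ of*

$$\tfrac12d(a+uh,K)^2=\tfrac12\|\lambda\|^2+u\langle\lambda,h\rangle+\tfrac12u^2d(h,C(a))^2+o(u^2). \tag{5}$$

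*Proof.* (a) Assume (PC). By Moreau's decomposition, $h=d+\mu$ with $d=P_{F(a)}(h)$, $\mu\in F_*(a)$, and $\langle\mu,d\rangle=0$. For the paths $w_u$ and $\nu_u$ associated with $d$ and $\mu$, the quantity (1) is $o(u^2)$. By (BR) there are pairs in $\mathcal N_K$ of the form

$$(y+ud+o(u),\ \lambda+u\mu+o(u)).$$

Their components add up to $a+uh+o(u)$. Since $P$ is nonexpansive, $P(a+uh)=y+ud+o(u)$.

Conversely, suppose $P'(a;\cdot)=P_M$ for a closed convex cone $M$. Then $(y_u,\lambda_u):=z(a+uh)$ satisfies

$$y_u=y+uP_M(h)+o(u),\qquad\lambda_u=\lambda+uP_{M^\circ}(h)+o(u).$$

By (1), with $z=z(a)$,

$$\beta_z(y_u)+\beta_z^*(\lambda_u)=\langle\lambda_u-\lambda,y_u-y\rangle=o(u^2).$$

As $h$ is arbitrary, $M\subset F(a)$ and $M^\circ\subset F_*(a)$. Therefore $M\subset F(a)\subset F_*(a)^\circ\subset M$.

(b) The first equivalence follows from (a) and (2). The gradient of $\frac12d(\cdot,K)^2$ is $I-P$, so (HM) gives (5) by integration. Finally, with $y_u=P(a+uh)$,

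$$\tfrac12d(a+uh,K)^2=\tfrac12\|\lambda\|^2+u\langle\lambda,h\rangle+\beta_z(y_u)+\tfrac12\|y_u-y-uh\|^2 .$$

If (5) holds and $h\in C(a)$, the last two terms are both $o(u^2)$. Hence $h\in F(a)$. □

Combining this with Corollary 4.3, we obtain the converse announced in the introduction.

THEOREM 5.2. *Let $Y$ be a separable Hilbert space and $O\subset Y$ an open set. Suppose that for every $a\in O$ the derivative $P'(a;\cdot)$ exists and is the projection onto some closed convex cone. Then $K$ is polyhedric on a dense $G_\delta$ subset of $O$. This applies in particular if (HM) or* (5) *holds throughout $O$.*

*Remark.* Let $K$ be a smooth and strictly convex body in a separable Hilbert space of dimension at least two. At every $a\notin K$ the cone $C(a)$ is a hyperplane and $R(a)=\{0\}$. Hence the points at which $P'(a;\cdot)$ fails to exist, or fails to be a projection onto a cone, are dense outside $K$.

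## 6. The finite-dimensional case

Let $Y=\mathbb R^n$. We call $a$ a *cell point of dimension $k$* if $R(a)$ is a $k$-dimensional subspace $M$ and $R_*(a)=M^\perp$. By (2), $K$ is polyhedric at such a point.

Let $a=y+\lambda$ be a cell point. A convex cone that is dense in a finite-dimensional subspace equals that subspace. So for small $d\in M$ and $\mu\in M^\perp$ we have $y+d\in K$ and $\lambda+\mu\in N_K(y)$. Since $\langle\lambda+\mu,d\rangle=0$, it follows that $\lambda+\mu\in N_K(y+d)$, that is,

$$P(a+d+\mu)=y+d.$$

Thus $P$ is affine near $a$. At nearby points $R\supset M$ and $R_*\supset M^\perp$, and (2) forces equality. The cell points of dimension $k$ therefore form an open set.

For closed convex cones put

$$\rho(M,M'):=\max_{\|h\|\le1}\|P_M(h)-P_{M'}(h)\|.$$

LEMMA 6.1. *If $M$ is a subspace and $\rho(M,M')<1$, then $M'$ is a subspace of the same dimension.*

*Proof.* For $c\in M'$ we have $\|c-P_M(c)\|\le\rho(M,M')\|c\|$. So $P_M$ vanishes on $M'$ only at $0$.

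Each unit vector $h\in M$ is at distance less than $1$ from $P_M(P_{M'}(h))$. By separation in $M$, the convex cone $P_M(M')$ is all of $M$.

Given $c\in M'$, we may then choose $c'\in M'$ with $P_M(c+c')=0$, and this forces $c'=-c$. Hence $M'$ is a subspace, and $P_M$ maps it bijectively onto $M$. □

The next theorem reaches points that need not be generic. Its proof follows the pattern of the Denjoy–Clarkson theorem on derivatives [8].

THEOREM 6.2. *Suppose (PC) holds throughout an open set $O\subset\mathbb R^n$. Let $O_k$ be the set of $a\in O$ for which $F(a)$ is a $k$-dimensional subspace. Then every point of $O_k$ is a limit of cell points of dimension $k$. In particular, $K$ is polyhedric and $P$ is locally affine on a dense open subset of $O$.*

*Proof.* By Rademacher's theorem and Proposition 5.1, almost every point of $O$ lies in some $O_k$. So the last assertion follows from the first.

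Let $U\subset O$ be an open set meeting $O_k$, and put $Z:=U\cap\overline{O_k}$. For each $a\in O$ the maps $h\mapsto[P(a+uh)-P(a)]/u$ are 1-Lipschitz. They therefore converge to $P_{F(a)}$ uniformly on bounded sets. By Baire's theorem, the restriction of $F$ to $Z$ is $\rho$-continuous at some $a_1\in Z$.

Choose an open ball $V=B(a_1,3r)\subset U$ such that $\rho(F(a),F(a'))<1$ for all $a,a'\in Z\cap V$. Since $V$ meets $O_k$, Lemma 6.1 gives

$$V\cap\overline{O_k}\subset O_k. \tag{6}$$

We claim that $B(a_1,r)\subset O_k$. Suppose $a\in B(a_1,r)\setminus O_k$, and let $b$ be a point of $\overline{O_k}$ nearest to $a$. By (6), $b\in O_k$ and $b\ne a$. The open ball $W:=B(a,\|b-a\|)$ lies in $V$ and misses $O_k$.

Let $\Pi:=P_{F(b)}$, and consider the affine function of a matrix

$$\theta(A):=k+\operatorname{tr}A-2\operatorname{tr}(\Pi A).$$

We have $\theta(\Pi)=0$. If $A$ is an orthogonal projection of rank $k'\ne k$, then $\theta(A)\ge k+k'-2\min(k,k')\ge1$. Thus $\theta(P')\ge1$ almost everywhere in $W$.

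For $0<s\le1$ put $P_s(w):=[P(b+sw)-P(b)]/s$. Since $b+s(W-b)\subset W$, we have $\theta(P_s')\ge1$ almost everywhere in $W-b$. But $P_s\to\Pi$ uniformly on bounded sets as $s\downarrow0$. By the divergence theorem, the mean of $P_s'$ over $W-b$ tends to $\Pi$. As $\theta$ is affine, this is a contradiction, and the claim follows.

By Theorem 4.2, the ball $B(a_1,r)$ contains a point at which $R=F$ and $R_*=F_*=F^\perp$. It is a cell point of dimension $k$ lying in $U$. □

A *facet* is a face of dimension $n-1$, and a *vertex* is a point whose normal cone has nonempty interior.

COROLLARY 6.3. *Let $K\subset\mathbb R^n$ be compact with nonempty interior, and suppose (HM) holds everywhere. Then the union of the facets is dense in the boundary of $K$, and the vertices are dense in the set of extreme points.*

*Proof.* Smooth points are dense in the boundary. If $y$ is such a point and $\lambda\ne0$ is normal there, then $y+\lambda\in O_{n-1}$. Nearby cell points of dimension $n-1$ project into facets.

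By Straszewicz's theorem [14, Thm. 18.6], it remains to approximate a point $y_0$ exposed by some vector $\nu$. Let $y_s$ be a point of $K$ farthest from $-s\nu$. It maximizes $\langle\nu,w\rangle+\|w\|^2/(2s)$ over $K$, so $y_s\to y_0$ as $s\to\infty$. With $\lambda_s:=y_s+s\nu$ we have

$$\langle\lambda_s,y_s-w\rangle\ge\tfrac12\|w-y_s\|^2\qquad\text{for all }w\in K.$$

Hence $y_s+\lambda_s\in O_0$, and nearby cell points of dimension $0$ project onto vertices. □

We next show that the hypothesis of [1] is necessary for (HM) almost everywhere.

PROPOSITION 6.4. *If (HM) holds throughout an open set $O\subset\mathbb R^n$, then $K$ is extended polyhedric at every point of $O$ where $P$ is differentiable.*

*Proof.* Let $a=y+\lambda$ be such a point. Then $M:=C(a)=F(a)$ is a subspace. We have $T_K(y)+M=T_K(y)$, and $\lambda$ is negative on the nonzero vectors of $T_K(y)\cap M^\perp$. By compactness there is $c$ such that

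$$d(q,M)\le-c\langle\lambda,q\rangle\qquad\text{for all }q\in T_K(y). \tag{7}$$

Given $h\in M$, choose a full-dimensional simplex in $M$, with vertices $h^i$, containing $h$ in its relative interior. Each $h^i$ is flat. By (7), its associated path in $K$ may be written

$$w_u^i=y+uh_u^i+o(u^2),\qquad h_u^i\in M,\quad h_u^i\to h^i.$$

For small $u$ the vector $h$ is a convex combination of the $h_u^i$. The same combination of the $w_u^i$ is a point $y+uh+o(u^2)$ of $K$. Thus $0\in T_K^2(y,h)$. □

## 7. Size of the exceptional set

We now show that category cannot be replaced by measure, and that two of our hypotheses cannot be relaxed.

Let $U\subset\mathbb R$ be a dense open set of measure $|U|\le1$ whose complement $Z$ has no isolated points. Such sets exist with $|U|$ arbitrarily small. Let $c_m$ and $\ell_m$ be the midpoints and lengths of the components of $U$, and put

$$\phi_U(s):=\sum_m\ell_m^2\,(|s-c_m|-|c_m|).$$

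This convex function is Lipschitz with constant at most $|U|$, and it is piecewise affine near each point of $U$.

Let $s\in Z$. Then $\phi_U$ is differentiable at $s$. It is affine on no neighborhood of $s$, because the $c_m$ accumulate there. If $|c_m-s|\le|t|$, then $\ell_m\le2|t|$ and the $m$th component lies within $2|t|$ of $s$. Therefore

$$0\le\phi_U(s+t)-\phi_U(s)-t\phi_U'(s)\le2|t|\sum_{|c_m-s|\le|t|}\ell_m^2\le16|t|^3. \tag{8}$$

LEMMA 7.1. *For $i$ in an index set $I$, let $\phi_i$ be the sum of some $\phi_{U_i}$ and a linear function, and let $Z_i:=\mathbb R\setminus U_i$. Suppose $g(x):=\sum_i\phi_i(x_i)$ converges absolutely and is continuous on $\ell^2(I)$. Then $K:=\operatorname{epi}g$ is extended polyhedric everywhere. It is not polyhedric at $((x,g(x)),\lambda)$ if $\lambda\ne0$ and $x_i\in Z_i$ for some $i$.*

*Proof.* Polyhedricity is automatic when $\lambda=0$. Otherwise $\lambda=r(\mu,-1)$ with $r>0$ and $\mu\in\partial g(x)$. Put

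$$b_i(t):=\phi_i(x_i+t)-\phi_i(x_i)-\mu_it\ge0.$$

The critical directions are the vectors $(h,\langle\mu,h\rangle)$ for which $\sum_ib_i(uh_i)=o(u)$. Such a direction lies in $\mathbb R_+(K-y)$, where $y=(x,g(x))$, exactly when this sum vanishes for small $u$.

For a critical direction each $b_i(uh_i)$ is $o(u)$. It is then $O(u^3)$, by (8) if $x_i\in Z_i$ and by piecewise affinity otherwise. So the finitely supported truncations of $h$ give critical directions with $0\in T_K^2$. This proves extended polyhedricity.

If $x_i\in Z_i$, both $h=e_i$ and $h=-e_i$ give critical directions. But $b_i$ is positive on at least one of the half-lines $t>0$ and $t<0$. Hence the $i$th coordinate does not take both signs on $R(z)$. □

*Example 7.2.* Take $I$ to be a singleton, so that $K\subset\mathbb R^2$. Let $J$ be a bounded interval with $|Z\cap J|>0$. Every horizontal line lying below $\inf_J\phi_U$ meets all the normal rays issuing from points of the graph over $Z\cap J$. Since $P$ is nonexpansive, the points of intersection have linear measure at least $|Z\cap J|$. Thus $K$ is extended polyhedric everywhere, and fails to be polyhedric on a set of positive area.

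Recall that a Borel set is *Haar null* [5] if some Borel probability measure vanishes on all its translates.

PROPOSITION 7.3. *There is a closed convex set $K\ne\ell^2\times\mathbb R$ with nonempty interior that is extended polyhedric everywhere, and for which the points $a\notin K$ of polyhedricity lie in a Haar null set.*

*Proof.* Apply Lemma 7.1 with $I=\mathbb N$, $\phi_i=\phi_{U_i}$, and $|U_i|\le4^{-i}$. Let $x_i(a)$ denote the $i$th coordinate of $P(a)$. The exterior points of polyhedricity belong to the Borel set

$$A:=\{a:x_i(a)\in U_i\text{ for all }i\}.$$

For $a\notin K$ we have $a-P(a)=r(\mu,-1)$ with $r\le d(a,K)$ and $|\mu_i|\le4^{-i}$. Hence, for all $a$,

$$|a_i-x_i(a)|\le4^{-i}d(a,K). \tag{9}$$

Let $\xi$ be a random vector in $\ell^2\times\{0\}$ whose coordinates are independent and uniform on $[0,2^{-i}]$. Fix $b\in\ell^2\times\mathbb R$, and let $c$ bound $d(b+\xi,K)$.

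Freeze all coordinates of $\xi$ except the $i$th. The map $\xi_i\mapsto x_i(b+\xi)$ is 1-Lipschitz, and by (9) its range is an interval of length at least $2^{-i}-2c\,4^{-i}$. So the inverse image of $Z_i$ has measure at least $2^{-i}-(2c+1)4^{-i}$. By Fubini's theorem, the probability that $b+\xi\in A$ is at most $(2c+1)2^{-i}$. Since $i$ is arbitrary, this probability is zero. □

A Haar null set has dense complement. In infinite dimensions, therefore, the dense $G_\delta$ set of Theorem 5.2 cannot be replaced by a dense open set.

*Example 7.4.* Separability is needed. Choose $U$ with $0\in Z$, let $I$ be uncountable, and take $\phi_i(s):=\phi_U(s)-s\phi_U'(0)$. By (8), $0\le g(x)\le16\|x\|^3$, so Lemma 7.1 applies. Every $x\in\ell^2(I)$ has a zero coordinate. Hence $K$ is extended polyhedric everywhere and polyhedric at no pair with $\lambda\ne0$.

*Example 7.5.* It is not enough to assume extended polyhedricity at a generic point. Enumerate the intervals with rational endpoints, and choose in the $i$th one a closed nowhere dense set $S_i$ of positive measure. Let $\phi$ be a second primitive of $\psi:=\sum_i2^{-i}\mathbf 1_{S_i}$, and let $K:=\operatorname{epi}\phi$.

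Outside the meager set $\bigcup_iS_i$ the function $\psi$ vanishes and is continuous. So $K$ is extended polyhedric on a residual subset of $\mathcal N_K$. Yet $\phi$ is differentiable and strictly convex, so $K$ is polyhedric at no pair with $\lambda\ne0$.

## 8. Conclusion and further problems

For a single problem, extended polyhedricity is weaker than polyhedricity. When it is required on an open set of data, the difference is negligible in category, although it may be large in measure. We collect the Hilbert space results in one statement.

THEOREM 8.1. *Let $K$ be a closed convex subset of a separable Hilbert space, and let $O$ be an open set. Consider the following properties:*

(i) *$K$ is polyhedric at every point of $O$;*

(ii) *$K$ is extended polyhedric at every point of $O$;*

(iii) *the Haraux–Mignot formula holds at every point of $O$;*

(iv) *$K$ is polyhedric on a dense $G_\delta$ subset of $O$.*

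*Then* (i) ⇒ (ii) ⇒ (iii) ⇒ (iv). *In finite dimensions,* (iii) *implies polyhedricity on a dense open subset of $O$ and extended polyhedricity almost everywhere in $O$.*

The first two implications are those of [1]. Neither can be reversed, by Example 7.2 and Appendix A respectively.

We leave two questions open. First, reflexivity is used in Theorem 3.1 and Lemma 4.1, and we do not know whether Corollary 4.3 needs it. Second, Corollary 6.3 excludes strictly convex compact bodies in finite dimension $n\ge2$, but its proof depends on the rank being an integer. We do not know whether a strictly convex body in $\ell^2$ can be extended polyhedric everywhere. By the remark in §5, such a body cannot be smooth.

## Appendix A. The Haraux–Mignot formula without extended polyhedricity

PROPOSITION A.1. *There is a compact convex set $K\subset\mathbb R^3$ for which (HM) holds everywhere but extended polyhedricity fails at some pair.*

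*Proof.* We first obtain the required behavior at the origin. Put

$$\begin{aligned}
T&:=\{(t,\xi,\zeta):t\ge0,\ \zeta\ge0,\ t\zeta\ge\xi^2\},\\
L&:=\{(t,\xi,\zeta)\in T:\zeta\ge(\xi+t^{5/3})_+^{6/5}\}.
\end{aligned}$$

The set $L$ is closed and convex. If $h\in T$ has positive last coordinate, then $uh\in L$ for small $u>0$. So $L$ has nonempty interior and $T_L(0)=T$.

The remaining vectors of $T$ are multiples of $h_0:=(1,0,0)$. The vectors of $T^\circ$ orthogonal to $h_0$ are multiples of $\lambda_0:=(0,0,-1)$. The path

$$w_u:=(u,-u^{5/3},u^{7/3})=uh_0+o(u)$$

lies in $L$ and satisfies $\langle\lambda_0,w_u\rangle=o(u^2)$. Hence, for the set $L$, we have $F=C$ at every pair $(0,\lambda)$.

On the other hand, at a point of $T$ of the form $uh_0+o(u^2)$ we have $\zeta=o(u^2)$ and $(\xi+t^{5/3})_+^{6/5}=u^2+o(u^2)$. Thus $0\notin T_L^2(0,h_0)$, although the critical cone at $(0,\lambda_0)$ is $\mathbb R_+h_0$.

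We now replace $L$ by a set that is locally polyhedral away from the origin. Let $j$ be the gauge of $L$ centered at an interior point, minus $1$. Then $L=\{j\le0\}$ and $j(0)=0$. Put

$$g_1:=j+\|\cdot\|^3,\qquad g_2:=j+2\|\cdot\|^3 .$$

Let $B$ be a closed ball centered at $0$ containing the compact set $\{g_1\le0\}$ in its interior.

For $w\in B\setminus\{0\}$, let $\ell_w$ be the sum of affine minorants of $j$ and of $2\|\cdot\|^3$, both exact at $w$. Then $\ell_w>g_1$ on a neighborhood of $w$. Cover each dyadic annulus of $B$ by finitely many of these neighborhoods, with centers in that annulus. This gives a sequence $w_k\to0$ such that $g:=\sup_k\ell_{w_k}$ satisfies $g\le g_2$ everywhere and $g\ge g_1$ on $B$.

Let $K:=\{g\le0\}$. Since $K$ is convex, contains $0$, and misses the boundary of $B$, we have

$$\{g_2\le0\}\subset K\subset\{g_1\le0\}\subset L .$$

As $k\to\infty$ we have $\ell_{w_k}\le j+o(1)$ uniformly on $B$, whereas $g\ge j+\|\cdot\|^3$ there. So near each nonzero point of $K$ the function $g$ is a maximum of finitely many affine functions, and $K$ is polyhedric at all pairs over that point.

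Finally, $g_2(b)<0$ when $b$ is a small positive multiple of an interior point of $L$. For $w\in L$ we have $g_2(w)\le2\|w\|^3$, and moving $w$ toward $b$ shows that $d(w,K)=O(\|w\|^3)$ as $w\to0$. Hence $T_K(0)=T$, and the paths in $L$ used above can be moved into $K$ by corrections of order $u^3$.

It follows that $F=C$ at every pair of $\mathcal N_K$, so (HM) holds everywhere by Proposition 5.1. Since $K\subset L$, we still have $0\notin T_K^2(0,h_0)$. Therefore $E(0,\lambda_0)=\{0\}\ne C(0,\lambda_0)$. □
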